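# When the drowning effect can be removed from infinite-horizon possibilistic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Process; Possibility theory; Lexicographic comparisons; Drowning effect; Stationary policies

**Abstract.** Lexicographic refinements remove the drowning effect of possibilistic utilities by comparing policies through their matrices of trajectories. We ask whether this can be done over an infinite horizon while keeping a stationary policy that is optimal from every state. We allow any complete preorder that depends only on these matrices. For the optimistic criterion with intermediate utilities the answer is negative: no such preorder refines it and is Pareto efficient, even with two utility levels and three totally possible successors per action. We then consider all the utilities that score a policy by its best, or by its worst, infinite trajectory on a finite scale. Such a utility has a drowning-free refinement of this kind if and only if, on stationary policies, it is a monotone function of the least solution of a finite ordinal Bellman equation whose transitions never amplify a value. The pessimistic utility meets this condition. We give it a strictly monotone lexicographic refinement, for which policy iteration finds an exactly optimal stationary policy in polynomial time. The optimistic utility can also be refined and optimized in polynomial time once the preorder may use more than the matrices.

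## 1. Introduction

A discounted Markov Decision Process (MDP) has two properties on which much of its theory rests. Improving the reward of a trajectory improves the policy, and one stationary policy is optimal from every state. Possibilistic MDPs [16,17], built on the qualitative utilities of Dubois and Prade [6], keep the second property and need only ordinal data. They lose the first, because a single trajectory can hide all the others. This is the *drowning effect*.

Fargier and Sabbadin [7] removed it from one-step problems by lexicographic comparisons. Ben Amor, El Khalfi, Fargier and Sabbadin extended the method to finite horizons [4] and then to stationary processes [3]. They represent a policy by the matrix of its trajectories, and treat the infinite horizon by truncating the matrices or by passing to a limit. They leave other infinite-horizon refinements for future work. Truncation brings drowning back, and the limit need not exist (Example 1). The question is therefore whether *any* way of comparing these matrices can deliver both properties.

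The present paper answers this question.

- For the optimistic utility, none can (Theorem 1).
- Among all best-trajectory and worst-trajectory utilities on a finite scale, we characterize those whose drowning effect can be removed in this way (Theorem 2). No recursion, regularity or measurability is assumed of the utility of a trajectory.
- For these utilities, which include the pessimistic one, we construct a lexicographic refinement. Policy iteration optimizes it exactly, in time polynomial in the size of the process and of the characterizing Bellman equation (Theorems 3 and 4).
- The optimistic utility has a tractable refinement that is not a function of the matrices (Theorem 5).

Several earlier results are related. Koopmans [13] derived impatience from stationarity and continuity. The impossibility theorems of Diamond [5] and of Basu and Mitra [2] require equal treatment of dates, together with continuity or a numerical representation. We make none of these three assumptions. Optimal policies are known not to exist for some particular criteria, such as overtaking reachability [1] and certain finitely additive evaluations [8]; Theorem 1 excludes a whole class of criteria. Gimbert and Zielonka [9] characterized the preferences over single trajectories that have stationary optimal strategies, whereas our obstruction concerns sets of trajectories. In probabilistic models there are characterizations of continuous payoffs with stationary optimal policies [14], of law-invariant time-consistent functionals [15], and of lexicographic rewards under the independence axiom [19]. They do not determine which qualitative utilities can be refined.

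Section 2 introduces the model and the axioms. Section 3 presents the impossibility theorem, Section 4 the characterization, and Section 5 the refinements and their algorithms. All proofs are in Appendix A.

## 2. Background and notations

### 2.1. Stationary possibilistic MDPs and their trees

A stationary possibilistic MDP (ΠMDP) has a finite set $S$ of states, finite nonempty sets $A_s$ of actions, normalized possibility distributions $\pi(\cdot|s,a)$ and utilities $\mu(s)$. All degrees lie in a finite scale $L\subseteq[0,1]$ that contains $0$ and $1$ and is closed under $x\mapsto1-x$.

More generally, a *process* over a finite alphabet $\Sigma$ has finitely many states and actions, and gives each pair $(s,a)$ a nonempty finite multiset $out(s,a)$ of outcomes $(\sigma,s')\in\Sigma\times S$. A ΠMDP is a process in which each successor $s'$ of positive possibility carries the label $(\pi(s'|s,a),\mu(s'))$.

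A policy $\delta$, which may depend on the history, unfolds from a state $s$ into a *tree* $X(\delta,s)$. This tree is finitely branching, has no leaves, and has labelled edges. Its *trajectories* are its nonempty paths from the root. A tree is *regular* if it comes from a stationary policy of some process. The utility of the initial state is common to the policies being compared, and we omit it.

Write $(\pi_1,\mu_1),(\pi_2,\mu_2),\dots$ for the labels of a trajectory $\tau$. The infinite-horizon forms of the utilities of [3] are

$$u_{opt}(X)=\max_{\tau\text{ infinite}}\min\big(\min_i\pi_i,\ \min_i\mu_i\big),\qquad u_{pes}(X)=\min_{\tau\text{ infinite}}\max\big(1-\min_i\pi_i,\ \min_i\mu_i\big).$$

Replacing $\min_i\mu_i$ by $\max_i\mu_i$ gives the *goal-directed* utilities $u^g_{opt}$ and $u^g_{pes}$. In a ΠMDP every finite trajectory can be continued with possibility 1. Hence

$$1-u_{pes}(X)=\max_{\tau\text{ finite}}\min(\pi_1,\dots,\pi_n,1-\mu_n),\qquad u^g_{opt}(X)=\max_{\tau\text{ finite}}\min(\pi_1,\dots,\pi_n,\mu_n),\tag{1}$$

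where $n$ is the length of $\tau$. On trees that are not normalized, we take (1) as the definition of these two utilities.

### 2.2. Criteria based on matrices of trajectories

For a nonempty word $w$, let $[X](w)$ be the number of trajectories of $X$ labelled $w$. The values of the *series* $[X]$ on words of length $E$ describe the unsorted matrix of trajectories at horizon $E$.

**Definition 1.** A *matrix criterion* is a complete preorder $\succeq$ on regular trees such that $[X]=[Y]$ implies $X\sim Y$.

A matrix criterion may sort or truncate the matrices, use the order of dates, and combine the horizons in any way. It need not be computable.

Let $X+Y$ be the tree obtained by merging the roots of $X$ and $Y$, so that $[X+Y]=[X]+[Y]$. For a word $w$, possibly empty, let $wX$ be a path labelled $w$ followed by $X$. Given a utility $U$ on trees, we consider the following properties.

- **(R) Refinement.** If $U(X)>U(Y)$, then $X\succ Y$.
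- **(P) Pareto efficiency** (for ΠMDPs). Raising the utility of one non-root node of a tree gives a strictly better tree.
- **(N) No drowning.** If $U(X)>U(Y)$, then $X\succ Y$ and $X+Z\succ Y+Z$ for every $Z$.
- **(M) Strict monotonicity.** $X\succeq Y\iff X+Z\succeq Y+Z\iff\sigma X\succeq\sigma Y$.
- **(S) Stationarity.** Every process has a stationary policy $\delta$ such that $X(\delta,s)\succeq X(\delta',s)$ for every state $s$ and every stationary policy $\delta'$.

Property (N) says that common trajectories cannot hide a difference that $U$ detects. It follows from (R) and (M). The first equivalence in (M) is the strict monotonicity of [3].

### 2.3. The existing lexicographic criteria

The criterion $lmax(lmin)$ of [3] ranks the lines of a matrix by leximin and then compares matrices by leximax. The criterion $lmin(lmax)$ exchanges the two orders and uses $1-\pi$ in place of $\pi$. Two statements made about them in [3] need correction.

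**Example 1.** From the initial state, action $a$ enters a deterministic cycle with utilities $1,\frac12,\frac12,1$. Action $b$ enters one with utilities $\frac12,1,1,\frac12$. For $lmax(lmin)$, action $a$ is strictly better at horizons $E\equiv1\pmod4$, and $b$ is strictly better at horizons $E\equiv3\pmod4$. The finite-horizon optimal policies do not converge, contrary to [3, Proposition 10].

**Example 2.** Two deterministic policies produce the utilities $1,0,1,0,\dots$ and $\frac12,\frac12,\dots$. At every horizon $E\ge2$, $lmin(lmax)$ prefers the first, although the pessimistic utilities are $0$ and $\frac12$. The pessimistic half of [3, Proposition 1] thus fails when intermediate utilities are present.

## 3. The optimistic utility cannot be refined on matrices

Example 1 might suggest looking for a better notion of limit. The next theorem rules this out. Call a ΠMDP *ternary* if its utilities are $0$ or $1$ and every action has exactly three successors, all of possibility 1.

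**Theorem 1.** *On ternary ΠMDPs, no matrix criterion satisfies (R) for $u_{opt}$ together with (P) and (S). The same holds for $u^g_{pes}$.*

In this class every matrix at horizon $E$ has $3^E$ lines, so no convention on matrices of unequal size is involved. Property (M) is not assumed, and (S) is applied to only three fixed processes.

Memory does not help. The same proof applies to a criterion defined on all trees if (S) is replaced by the existence of a history-dependent policy whose continuation after every history is optimal.

None of the four requirements can be dropped:

- $u_{opt}$ itself satisfies all but (P).
- The pessimistic criterion of Corollary 1 below satisfies all but (R).
- Comparing by $lmax(lmin)$ along a free ultrafilter of horizons satisfies all but (S).
- The criterion of Theorem 5 satisfies (R), (P) and (S), but is not a matrix criterion.

The theorem also has a probabilistic reading. Give each successor probability $1/3$. The series $[X]$ is then equivalent to the law of the stream of utilities. Thus no complete preorder on these laws satisfies (P) and (S) while ranking the policies that reach a goal on every trajectory strictly above those that do not.

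## 4. The qualitative utilities that can be refined

**Definition 2.** Let $u$ be any function from $\Sigma^\omega$ to a finite chain. The *qualitative utility of optimistic type* associated with $u$ gives a tree the maximum of $u$ over the label sequences of its infinite trajectories. The one of *pessimistic type* gives it the minimum.

**Definition 3.** An *attenuating scheme* consists of a finite chain $\Lambda$ and, for each label $\sigma$, a level $r_\sigma\in\Lambda$ and a nondecreasing map $g_\sigma:\Lambda\to\Lambda$ with $g_\sigma(\ell)\le\ell$ for all $\ell$. Its value on a tree is

$$\rho(X)=\max\big\{g_{\sigma_1}\circ\dots\circ g_{\sigma_n}(r_{\sigma_n})\ :\ \sigma_1\dots\sigma_n\text{ labels a finite trajectory of }X\big\}.$$

A qualitative utility $U$ is *attenuating* if $U=\varphi\circ\rho$ on regular trees, for some scheme and some map $\varphi$. The map must be nondecreasing for the optimistic type and nonincreasing for the pessimistic type.

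Under a stationary policy $\delta$, the values of $\rho$ form the least solution of

$$\rho(s)=\max_{(\sigma,s')\in out(s,\delta(s))}g_\sigma\big(\max(r_\sigma,\rho(s'))\big).$$

A value is created at a finite date and can only decrease on its way back to the root.

**Theorem 2.** *Let $U$ be a qualitative utility of either type over a finite alphabet $\Sigma$, and let (S) range over all processes over $\Sigma$. The following are equivalent.*

*(a) Some matrix criterion satisfies (N) and (S).*

*(b) Some matrix criterion satisfies (R), (M) and (S).*

*(c) $U$ is attenuating.*

**Example 3.** By (1), $u_{pes}$ is attenuating, with $\Lambda=L$ and

$$g_{(\pi,\mu)}(\ell)=\min(\pi,\ell),\qquad r_{(\pi,\mu)}=1-\mu,\qquad\varphi(\ell)=1-\ell.$$

So is $u^g_{opt}$, with the same maps $g$, $r_{(\pi,\mu)}=\mu$ and $\varphi(\ell)=\ell$. Together with Theorem 1 and Corollary 1 below, this settles whether each of the four possibilistic utilities has a matrix refinement satisfying (P) and (S):

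| | Intermediate utilities | Goal-directed |
|---|---|---|
| Optimistic | no | yes |
| Pessimistic | yes | no |

**Example 4.** Let $U(X)=1$ if some trajectory meets the label $\gamma$ at least twice, and $U(X)=0$ otherwise. Let $\beta$ be another label. Then $U(\gamma\gamma\beta^\omega)=1$ and $U(\gamma\beta^\omega)=0$, which violates the necessary condition of Lemma 3. So the possibility of reaching a goal once can be freed from drowning, but the possibility of reaching it twice cannot.

## 5. Lexicographic solutions over an infinite horizon

### 5.1. Lexicographic comparisons of policies

Fix an attenuating scheme. We use one infinite matrix, with a line for every finite trajectory of every length. The *line* of $w=\sigma_1\dots\sigma_n$ is

$$\lambda(w)=(v_1,\dots,v_{n+1}),\qquad v_{n+1}=r_{\sigma_n},\qquad v_i=g_{\sigma_i}(v_{i+1}).$$

It lists the value of the last step as seen from each earlier date. By attenuation it is already sorted in nondecreasing order.

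Lines are compared lexicographically, with the end of a line ranked above every level. This is a leximin order: the larger line has fewer copies of the lowest level whose multiplicities differ. Since $\mathbb N^\Lambda$ is lexicographically well ordered, *every nonempty set of lines has a largest element*.

**Definition 4.** Let $N_X(x)$ be the number of finite trajectories of $X$ whose line is $x$. Set $X\succeq_{lex}Y$ if $N_X=N_Y$, or if $N_X(x)>N_Y(x)$ at the largest line $x$ where they differ.

These numbers are finite, so $\succeq_{lex}$ is a complete preorder on all trees. We use it for utilities of optimistic type, and its reverse for those of pessimistic type.

Let $G$ be the additive group of the differences $[X]-[Y]$ of regular trees. For a series $v$, let $\sigma\cdot v$ take the value $v(w)$ at $\sigma w$ for each nonempty $w$, and $0$ elsewhere. Define $w\cdot v$ by iteration. Then

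$$[wX]-[wY]=w\cdot([X]-[Y]).\tag{2}$$

A matrix criterion satisfying (M) orders $G$ by setting $[X]-[Y]\ge0$ when $X\succeq Y$. By (M), this is a well-defined complete preorder, compatible with addition, and $v\ge0\iff\sigma\cdot v\ge0$.

**Definition 5.** Such a criterion is *impatient* if $c\,(\sigma\cdot v)<v$ for every $v>0$, every label $\sigma$ and every integer $c\ge1$.

**Proposition 1.** *The preorder $\succeq_{lex}$ and its reverse are impatient matrix criteria satisfying (M). Moreover, $\rho(X)>\rho(Y)$ implies $X\succ_{lex}Y$.*

### 5.2. Lexicographic policy iteration

For a stationary policy $\delta$, put

$$V^\delta(s)=[X(\delta,s)],\qquad Q^\delta(s,a)=\sum_{(\sigma,s')\in out(s,a)}[\sigma X(\delta,s')].$$

Algorithm 1 is Howard's policy iteration [12] with values in $G$. The series are represented by the policy itself and are never expanded.

```
Algorithm 1: Lexicographic policy iteration
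Data:   a process and a matrix criterion satisfying (M)
Result: a stationary policy δ
δ ← any stationary policy
repeat
    δ_old ← δ
    foreach s in S do
        δ(s) ← an action maximizing Q^{δ_old}(s, ·),
               equal to δ_old(s) whenever possible
until δ = δ_old
return δ
```

**Theorem 3.** *A matrix criterion satisfying (M) satisfies (S) if and only if it is impatient. In that case Algorithm 1 changes its policy at most $\sum_s(|A_s|-1)$ times and returns a policy as in (S).*

**Theorem 4.** *Given a process and an attenuating scheme in tabular form, Algorithm 1 can be run for $\succeq_{lex}$, or for its reverse, in deterministic polynomial time. The stationary policy it returns is optimal from every state among all policies, including history-dependent ones.*

**Corollary 1.** *Each of $u_{pes}$ and $u^g_{opt}$ has a matrix refinement satisfying (P), (M) and (S). A stationary policy optimal among all policies can be computed in time polynomial in the size of the ΠMDP, even when the scale is part of the input.*

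**Example 5.** In the startup problem of [3, Example 2], saving and advertising both have pessimistic utility $0.5$. The largest line is $(0.5,0.5)$ for saving and $(0.5,0.5,0.5)$ for advertising. The second is smaller, so the pessimistic refinement chooses to advertise.

### 5.3. Back to the optimistic utility

By Theorem 1, a refinement of $u_{opt}$ satisfying (P) and (S) needs information that the matrices do not contain. One more degree per transition is enough. For an edge $e$ labelled $(\pi,\mu)$ and followed by the subtree $X_e$, put

$$\theta(e)=\big(\min(\pi,\mu,u_{opt}(X_e)),\ \mu\big)\in L^2,$$

with $L^2$ ordered lexicographically. Compare two trees at the first depth where their multisets of values $\theta(e)$ differ. The better tree has more copies of the largest value whose multiplicities differ.

**Theorem 5.** *This complete preorder satisfies (R) for $u_{opt}$, (P) and (M). Every ΠMDP has a stationary policy that is optimal for it from every state among all policies, and one can be computed in polynomial time.*

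## 6. Conclusion

Over an infinite horizon, a qualitative utility on a finite scale can be freed from drowning by comparing matrices of trajectories, with stationary policies optimal from every state, exactly when it is attenuating. The optimistic and pessimistic utilities therefore behave differently. The pessimistic one has an exact lexicographic refinement of this kind, which can be optimized in polynomial time. The optimistic one requires a criterion that also looks at how the trajectories branch.

Two directions remain open. Property (S) could be weakened by letting the optimal stationary policy depend on the initial state. Criteria could also use the identity of transitions, as in the suggestion of [3] to count each transition only once. Our negative results cover neither case.

## Appendix A. Proofs

### A.1. Substitution

A *context* $C$ is a process with an initial state and one action per state, except for some non-initial states $h_1,\dots,h_k$, called *holes*, which have none. Plugging regular trees $X_i$ into the holes and unfolding gives the regular tree $C[X_1,\dots,X_k]$. A hole may occur infinitely often in the unfolding.

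**Lemma 1.** *Let $\succeq$ satisfy (S).*

*(i) Suppose that for each $i$ some word $w_i$, possibly empty, satisfies $w_iX_i\succ w_iY_i$. Then $C[X_1,\dots,X_k]\succeq C[Y_1,\dots,Y_k]$ for every context $C$.*

*(ii) The relations $wX\succ wY$ and $w'Y\succ w'X$ never hold together.*

*Proof.* Give $h_i$ two actions that lead into separate one-action processes and unfold to $X_i$ and $Y_i$. Add a chain of new states that spells $w_i$ and ends in $h_i$. From the start of this chain, the only available trees are $w_iX_i$ and $w_iY_i$. The policy provided by (S) therefore chooses $X_i$ in every hole. Comparing it, from the initial state of $C$, with the policy that chooses every $Y_i$ gives (i).

For (ii), attach chains spelling $w$ and $w'$ to one hole. Neither action is then optimal from both starting points. This is the usual prefix-monotonicity argument [9,14]. □

Both conclusions are unchanged when $\succeq$ is reversed. Our negative results use (S) only through this lemma.

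### A.2. Proof of Theorem 1

We need Lemma 1(i) only for one hole and the empty word. This case holds within ternary ΠMDPs. Indeed, repeated successors can be made distinct by taking three copies of every state, and each copy of the hole is forced to make the same choice.

Suppose that a matrix criterion satisfies (R), (P) and (S). Attach utilities to nodes. Let $O$ be the ternary tree whose utilities are all $0$. Let $\langle X,Y,Z\rangle$ be the tree with a root of utility 1 and subtrees $X,Y,Z$.

All the trees compared below have a root of utility 1, and in all of them the descendants of a 0-node are 0-nodes. For such a tree let $n_t$ be the number of 1-nodes at depth $t$, and put $F_X(z)=\sum_tn_tz^t$. With $F_O=0$,

$$F_{\langle X,Y,Z\rangle}=1+z(F_X+F_Y+F_Z).$$

At horizon $E\ge t$, exactly $3^{E-t}n_t$ trajectories keep utility 1 up to depth $t$. So $F_X$ determines $[X]$, and $F_X=F_Y$ implies $X\sim Y$. Moreover,

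$$F_X-F_Y\text{ is a nonzero polynomial with nonnegative coefficients}\ \Longrightarrow\ X\succ Y.\tag{3}$$

To see this, raise 0-children of 1-nodes of $Y$ one at a time, by increasing depth, until the series is $F_X$. Enough such children exist because $n_{t+1}\le3n_t$ in $X$. Each of these finitely many steps preserves regularity and is a strict improvement by (P).

Define

$$I=\langle O,O,O\rangle,\qquad B=\langle I,I,I\rangle,\qquad D=\langle B,O,O\rangle,\qquad W=\langle W,O,O\rangle.$$

Then $F_B=1+3z$, $F_D=1+z+3z^2$ and $F_W=1/(1-z)$. By raising nodes, choose $B^+$ and $D^+$ with $F_{B^+}=F_B+z^2$ and $F_{D^+}=F_D+2z^3$. Finally, define two contexts by

$$C_1[T]=\langle C_1[T],T,O\rangle,\qquad C_2[T]=\langle C_2[T],C_2[T],T\rangle.$$

They satisfy $F_{C_k[T]}=(1+zF_T)/(1-kz)$.

*Step 1.* Since $F_B-F_{D^+}=z(1-2z)(2+z)$, we have

$$F_{C_2[B]}-F_{C_2[D^+]}=z^2(2+z).$$

By (3), $C_2[B]\succ C_2[D^+]$. Lemma 1 then excludes $D^+\succ B$. Hence $B\succeq D^+\succ D$.

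*Step 2.* Put $H=C_1[B]$. Lemma 1 gives $H\succeq C_1[D]$. Also

$$F_{C_1[D]}=\frac{1+z+z^2F_B}{1-z}=1+z(F_H+F_W).$$

Therefore $H\succeq\langle H,W,O\rangle$.

*Step 3.* We have $u_{opt}(W)=1$ and $u_{opt}(B^+)=0$, so $W\succ B^+$ by (R). Lemma 1 and (3) give

$$\langle H,W,O\rangle\succeq\langle H,B^+,O\rangle\succ\langle H,B,O\rangle=H.$$

This contradicts Step 2.

For $u^g_{pes}$, exchange the utilities 0 and 1 and reverse the preference. This preserves (P) and the conclusion of Lemma 1, and turns a refinement of $u^g_{pes}$ into a refinement of $u_{opt}$. The same contradiction follows. □

### A.3. Proof of Theorem 2

The implication (b)⇒(a) is immediate. The implication (c)⇒(b) follows from Proposition 1 and Theorem 3, whose proofs do not use Theorem 2.

Assume (a). Reversing both the scale and the preference preserves (N) and the conclusions of Lemma 1. We may therefore suppose that $U$ is of optimistic type. All trees in this subsection are regular.

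The *profile* of $X$ is the function $\hat U(X):w\mapsto U(wX)$ on $\Sigma^*$. Let $\Lambda$ be the set of profiles, ordered pointwise. By (N) and Lemma 1(ii), $\Lambda$ is a chain. Since $U$ is a maximum over trajectories,

$$\hat U(X+Y)=\max(\hat U(X),\hat U(Y)),\qquad\hat U(\sigma X)=f_\sigma(\hat U(X)),$$

where $f_\sigma(\ell)(w)=\ell(w\sigma)$. Each $f_\sigma$ is nondecreasing. We write $f_{\sigma_1\dots\sigma_n}=f_{\sigma_1}\circ\dots\circ f_{\sigma_n}$.

Let
$$\mathcal P=\{[X]-[Y]:\hat U(X)>\hat U(Y)\}.$$
This set is closed under addition. Furthermore, if $k\ge1$ and $Y_1,\dots,Y_k$ have profiles below $\hat U(X)$, then

$$[X]+\textstyle\sum_ic_i[Y_i]\in\mathcal P\quad\text{for all integers }c_i.\tag{4}$$

For this, separate the positive and negative terms and add $Y_1$ to both sides.

**Lemma 2.** *Let $J$ be a nonempty finite set. For each $q\in J$, let $E(q)$ be a finite multiset of pairs $(\sigma,q')\in\Sigma\times J$. There is no family $(x_q)_{q\in J}$ in $\mathcal P$ such that*

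$$d_q:=\sum_{(\sigma,q')\in E(q)}\sigma\cdot x_{q'}-x_q\in\mathcal P\quad\text{for all }q\in J.$$

*Proof.* Suppose there is one. Write $d_q=[X_q]-[Y_q]$ with $\hat U(X_q)>\hat U(Y_q)$. By (N), $w_qX_q\succ w_qY_q$ for some word $w_q$.

Build a context with states $q\in J$ and holes $h_q$. For each $(\sigma,q')\in E(q)$, give $q$ the two outcomes $(\sigma,q')$ and $(\sigma,h_{q'})$. Give it one further outcome leading to an absorbing state. Let $T_q$ and $T'_q$ be the trees from $q$ when the holes are filled with the $X$'s and with the $Y$'s, respectively.

By (2), the series $y_q=[T_q]-[T'_q]$ satisfy

$$y_q=\sum_{E(q)}\sigma\cdot(y_{q'}+d_{q'}).$$

Hence $z_q=y_q+d_q+x_q$ satisfies $z_q=\sum_{E(q)}\sigma\cdot z_{q'}$. Induction on the length of words gives $z_q=0$. Thus

$$[T'_q]-[T_q]=d_q+x_q.\tag{5}$$

Fix $q$. The right side of (5) belongs to $\mathcal P$, so it equals $[X]-[Y]$ for some $X,Y$ and some $w$ with $U(wX)>U(wY)$. By (2), the trees $wT'_q+wY$ and $wT_q+wX$ have the same series. Property (N) gives

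$$wT'_q+wY\ \sim\ wT_q+wX\ \succ\ wT_q+wY.$$

The first and last trees come from a single context, filled with the $Y$'s and with the $X$'s. This contradicts Lemma 1(i). □

**Lemma 3 (no amplification).** *For all $\ell,m\in\Lambda$ and all $\sigma$, we have $f_\sigma(\ell)\le\max(\ell,f_\sigma(m))$.*

*Proof.* Suppose not. Then $f_\sigma(\ell)>f_\sigma(m)$, so $\ell>m$. Take $X$ and $Y$ with profiles $\ell$ and $m$. Both

$$x=[X]-[Y]\qquad\text{and}\qquad\sigma\cdot x-x=[\sigma X+Y]-[\sigma Y+X]$$

belong to $\mathcal P$. This contradicts Lemma 2 for a single loop. □

**Lemma 4 (finite witness).** *For all $X$ and $Y$, some finite trajectory of $X$ has a label $w$ with $\hat U(X)\le\hat U(wY)$.*

*Proof.* Generate $X$ by a process with one action per state, and let $X_q$ be the tree from state $q$. Call $q$ *bad* if $\hat U(X_q)>\hat U(wY)$ for the label $w$ of every finite path from $q$, including the empty path.

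For a bad state $q$, the series $x_q=[X_q]-[Y]$ is in $\mathcal P$. Split the outcomes $(\sigma,q')$ of $q$ according to whether $q'$ is bad. By (2),

$$x_q=e_q+\sum_{q'\text{ bad}}\sigma\cdot x_{q'},\qquad e_q=\sum_{q'\text{ bad}}[\sigma Y]+\sum_{q'\text{ not bad}}[\sigma X_{q'}]-[Y].$$

Every tree in $e_q$ has a profile below $\hat U(X_q)$. For $Y$ and $\sigma Y$, this is the definition of a bad state. If $q'$ is not bad, some path from $q'$, with label $w'$, gives

$$\hat U(\sigma X_{q'})\le\hat U(\sigma w'Y)<\hat U(X_q).$$

By (4), it follows that

$$2\sum_{q'\text{ bad}}\sigma\cdot x_{q'}-x_q=x_q-2e_q\in\mathcal P.$$

Lemma 2, applied to the bad states with every edge between them doubled, shows that no state is bad.

Finally, some outcome $(\sigma,q')$ of the root satisfies $\hat U(X)=\hat U(\sigma X_{q'})$. Since $q'$ is not bad, this is at most $\hat U(\sigma w'Y)$ for the label $w'$ of some path from $q'$. □

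**Lemma 5.** *The chain $\Lambda$ has a least element $\mathbf 0$. For every $X$, the profile $\hat U(X)$ is the maximum of $f_w(\mathbf 0)$ over the labels $w$ of its finite trajectories.*

*Proof.* Lemma 3 gives $f_\sigma(f_\sigma(m))\le f_\sigma(m)$ for every $m$. Hence $f_\sigma^n(m)\le f_\sigma(m)$ for $n\ge1$. Lemma 4, applied to the single path $\sigma^\omega$, yields $\hat U(\sigma^\omega)\le\hat U(\sigma Y)$ for all $Y$. Every tree is a sum of trees of the form $\sigma Y$. So the least of the finitely many profiles $\hat U(\sigma^\omega)$ is least in $\Lambda$.

If a trajectory labelled $w$ leads to the subtree $X'$, then $\hat U(X)\ge\hat U(wX')\ge f_w(\mathbf 0)$. Lemma 4, with $Y$ of profile $\mathbf 0$, gives equality for some $w$. □

**Lemma 6.** *The chain $\Lambda$ is finite.*

*Proof.* Let $\bot$ be a tree of profile $\mathbf 0$. For each of the finitely many values $j$ of $U$, put

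$$K_j=\{w\in\Sigma^*:U(w\bot)\ge j\}.$$

By Lemma 5, every profile has the form $f_y(\mathbf 0)$. It is determined by the sets $\{w:wy\in K_j\}$. If $K_j$ is a regular language, only finitely many such sets arise as $y$ varies. It therefore suffices to show that $K=K_j$ is regular.

Since $\mathbf 0$ is least, $K$ is closed under appending letters. If it contains the empty word, it is $\Sigma^*$. Assume that it does not. Apply Lemma 3 with $\ell=f_y(\mathbf 0)$ and $m=\mathbf 0$, and evaluate at a word $x$. This gives

$$x\sigma y\in K\ \text{ and }\ x\sigma\notin K\quad\Longrightarrow\quad xy\in K.\tag{6}$$

Let $D_\sigma$ be the set of all subsequences of words $v$ such that $v\notin K$ and $v\sigma\in K$. We claim that

$$K=\bigcup_\sigma D_\sigma\,\sigma\,\Sigma^*.$$

For the inclusion from left to right, take the shortest prefix that lies in $K$. For the converse, start from $v\sigma$ and delete the unwanted letters of $v$ from right to left. At each step, the prefix ending with the deleted letter is a prefix of $v$, so it is not in $K$. By (6), the word remains in $K$.

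Higman's lemma [11] states that every set of words over a finite alphabet has finitely many minimal elements for the subsequence order. Since $D_\sigma$ is closed under subsequences, it is defined by finitely many forbidden subsequences. It is therefore regular, and so is $K$. □

To conclude, put $r_\sigma=f_\sigma(\mathbf 0)$ and $g_\sigma(\ell)=\min(\ell,f_\sigma(\ell))$. This is an attenuating scheme on $\Lambda$, and $g_\sigma(r_\sigma)=r_\sigma$. By Lemma 3, $f_\sigma(\ell)>r_\sigma$ implies $f_\sigma(\ell)\le\ell$. Hence $f_\sigma(\ell)=\max(r_\sigma,g_\sigma(\ell))$.

Nondecreasing maps on a chain commute with finite maxima, so

$$f_{\sigma_1\dots\sigma_n}(\mathbf 0)=\max_{i\le n}\ g_{\sigma_1}\circ\dots\circ g_{\sigma_i}(r_{\sigma_i}).$$

Lemma 5 now gives $\hat U=\rho$. Thus $U=\varphi\circ\rho$, where $\varphi$ evaluates a profile at the empty word. □

### A.4. Proof of Proposition 1

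For a series $v$, put $N_v(x)=\sum_{\lambda(w)=x}v(w)$. This map is additive and $N_X=N_{[X]}$. So $\succeq_{lex}$ is a matrix criterion and satisfies the first equivalence of (M).

Let $\psi_\sigma(x)$ be the line $x$ preceded by the level $g_\sigma(x_1)$. Then $\lambda(\sigma w)=\psi_\sigma(\lambda(w))$. The map $\psi_\sigma$ is strictly increasing because $g_\sigma$ is nondecreasing. Also $\psi_\sigma(x)<x$, since $\psi_\sigma(x)$ is the sorted line $x$ with one more entry.

If the largest line in the support of $N_v$ is $x$, the largest line in that of $N_{\sigma\cdot v}$ is therefore $\psi_\sigma(x)$, with the same coefficient. This gives the second equivalence of (M). It also shows that $v-c\,(\sigma\cdot v)$ has the same sign as $v$, which is impatience for both orders.

Finally, $\rho(X)$ is the first entry of the largest line of $X$. If $\rho(X)>\rho(Y)$, this line exceeds every line of $Y$. □

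### A.5. Proof of Theorem 3

*Necessity.* Suppose that $v>0$ and $c\,(\sigma\cdot v)\ge v$. Then $d=(c+1)(\sigma\cdot v)-v>0$, so $d=[X]-[Y]$ with $X\succ Y$. Use the context of Lemma 2 with one state and $c+1$ loops labelled $\sigma$. The computation leading to (5) gives $[T']-[T]=d+v>0$. This contradicts Lemma 1(i).

*Sufficiency.* For $h\in G^S$, put

$$(P_\delta h)(s)=\sum_{(\sigma,s')\in out(s,\delta(s))}\sigma\cdot h(s').$$

Inequalities between vectors are componentwise. Impatience, with $c$ equal to twice the number of outcomes, gives

$$v>0\ \text{ and }\ h(s)\le v\text{ for all }s\quad\Longrightarrow\quad2(P_\delta h)(s)<v\text{ for all }s.\tag{7}$$

Consequently,

$$h\ge P_\delta h\quad\Longrightarrow\quad h\ge0.\tag{8}$$

Otherwise $v=\max_s(-h(s))$ would be positive, and (7) applied to $-h$ would give $2v<v$ at a maximizing state.

Let $\delta'$ follow $\delta$ in Algorithm 1. By (2),

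$$V^{\delta'}(s)=Q^\delta(s,\delta'(s))+P_{\delta'}(V^{\delta'}-V^\delta)(s).$$

Since $Q^\delta(s,\delta'(s))\ge V^\delta(s)$, (8) gives $V^{\delta'}\ge V^\delta$. It follows that

$$V^{\delta'}(s)\ge\max_aQ^\delta(s,a)\ge V^\delta(s),\tag{9}$$

and the last inequality is strict wherever the action changes. No policy recurs after a change, so the algorithm stops at some $\delta^*$.

At termination, $\Delta(s,a)=V^{\delta^*}(s)-Q^{\delta^*}(s,a)\ge0$ for all $s$ and $a$. For any stationary $\delta$, the loss $h^\delta=V^{\delta^*}-V^\delta$ satisfies

$$h^\delta(s)=\Delta(s,\delta(s))+(P_\delta h^\delta)(s).\tag{10}$$

By (8), $h^\delta\ge0$, which proves (S). It follows that $h^\delta(s)\ge\Delta(s,\delta(s))$.

*Number of iterations.* We adapt the action-elimination argument of Ye [21] and of Hansen, Miltersen and Zwick [10]. Let $\delta$ be a non-final policy of the run and $\delta'$ its successor. Let $v=\max_th^\delta(t)>0$ be attained at $s$. By (7) and (10),

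$$2\Delta(s,\delta(s))>v.$$

By (9), $V^{\delta'}(t)\ge Q^\delta(t,\delta^*(t))$ for every $t$. So $h^{\delta'}\le P_{\delta^*}h^\delta$, and (7) gives $2h^{\delta'}(s)<v$. Later losses are no larger, so no later policy uses the action $\delta(s)$ in $s$. Each change thus permanently eliminates a new state–action pair, and the pairs of $\delta^*$ are never eliminated. □

### A.6. Proofs of Theorem 4 and Corollary 1

*Optimality among all policies.* Let $X$ be the tree of an arbitrary policy from $s$. A node $\nu$ of $X$ has a state $s_\nu$, an action $a_\nu$ and a path label $w_\nu$. Unfolding the one-step identity behind (10) along $X$ gives

$$V^{\delta^*}(s)-[X]=\sum_\nu w_\nu\cdot\Delta(s_\nu,a_\nu).$$

Each word, and each line, receives contributions from finitely many terms. Every term is nonnegative for the chosen order. If $N$ vanishes on all terms, the two policies are indifferent. Otherwise take the largest line on which some term has a nonzero coefficient. All nonzero coefficients at this line have the favourable sign, so $\delta^*$ is strictly better.

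*Cost of a comparison.* By Theorem 3, it remains to compare $Q^\delta(s,a)$ and $Q^\delta(s,a')$ in polynomial time. Restrict the process to $\delta$, and add states $t$ and $t'$ with outcomes $out(s,a)$ and $out(s,a')$.

Build an automaton over the alphabet $\Lambda$. It has one final state and the states $(q,i)$, for $q\in S\cup\{t,t',end\}$ and $i\in\Lambda$. Only the letter $i$ can be read from $(q,i)$. The edges, counted with multiplicity, are as follows.

- Each outcome $(\sigma,q')$ of $q$ gives an edge from $(q,i)$ to $(q',j)$ for every $j$ with $g_\sigma(j)=i$.
- It also gives an edge from $(q,i)$ to $(end,r_\sigma)$ if $g_\sigma(r_\sigma)=i$.
- Each state $(end,i)$ has an edge to the final state.

The accepting runs on $x$ from the states $(q,\cdot)$ are in bijection with the finite trajectories from $q$ whose line is $x$. The difference between the counts from $t$ and from $t'$ therefore has the form

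$$\Gamma(x)=\alpha M_x\beta,\qquad M_x=M_{x_1}\cdots M_{x_k},$$

with explicit integer matrices and vectors of dimension $d=(|S|+3)|\Lambda|+1$. We need the sign of $\Gamma$ at the largest line $x^*$ of its support.

As in the zero test for weighted automata [18,20], compute a basis of $\mathcal W=\operatorname{span}\{M_y\beta:y\in\Lambda^*\}$ by closing $\{\beta\}$ under the matrices $M_j$. This produces at most $d$ vectors, with $|y|<d$. A word $x$ is a prefix of a word in the support exactly when $\alpha M_x$ does not vanish on $\mathcal W$.

If the empty word fails this test, the two actions are indifferent. Otherwise construct $x^*$ from left to right. Stop if $\Gamma$ is nonzero on the current word, and otherwise append the largest letter that passes the test. By the definition of the order, this procedure follows $x^*$.

Each letter occurs fewer than $d$ times in $x^*$. Indeed, $x^*$ is sorted. If $x^*=x'j^ex''$ with $e\ge d$, the Cayley–Hamilton theorem gives an $e'<d$ with $\Gamma(x'j^{e'}x'')\ne0$. This would be a larger line in the support. Hence $|x^*|<d|\Lambda|$, and all the numbers involved have polynomial bit length. This proves Theorem 4.

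*Corollary 1.* Use the schemes of Example 3. Only (P) remains to be checked. A line depends on the possibility degrees of its trajectory and on the last utility alone. Raising the utility of one node therefore changes exactly one line. For $u_{pes}$, its last entry decreases and no entry increases, which is a strict improvement for the reversed order. For $u^g_{opt}$, its last entry increases and no entry decreases. □

### A.7. Proof of Theorem 5

The value $u_{opt}(X)$ is the largest first component of $\theta$ at depth 1, which gives (R). Raising a utility lowers no value $\theta(e)$ and raises at least one, which gives (P).

The multisets add when roots are merged, which gives the first equivalence of (M). If $X\succeq Y$, then $u_{opt}(X)\ge u_{opt}(Y)$. The root edge of $\sigma X$ is then at least as good as that of $\sigma Y$, and the later depths reproduce the comparison of $X$ with $Y$. So $\sigma X\succeq\sigma Y$, strictly if $X\succ Y$. By completeness, this gives the second equivalence.

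Let $u^*(s)$ be the largest optimistic utility attainable from $s$. It is the largest $j$ such that some infinite path from $s$ uses only labels with $\min(\pi,\mu)\ge j$. It can be computed in polynomial time by searching for a reachable cycle at each level $j$. Relabel each outcome $((\pi,\mu),s')$ by

$$\theta^*=\big(\min(\pi,\mu,u^*(s')),\ \mu\big).$$

Apply Theorem 4 to the relabelled process, with the following scheme. The chain $\Lambda$ is $L^2$ with a new least element $\mathbf 0$, each label is its own level $r$, and every map $g$ is constantly $\mathbf 0$. The lines have the form $(\mathbf 0,\dots,\mathbf 0,\theta^*)$, so $\succeq_{lex}$ is the depth-by-depth comparison of the labels $\theta^*$. Let $\delta$ be the stationary policy returned.

In every state $s$, the policy $\delta$ maximizes the largest label at depth 1. It therefore has an outcome with $\min(\pi,\mu,u^*(s'))=u^*(s)$. Following such outcomes forever shows that $u_{opt}(X(\delta,s))=u^*(s)$ for every $s$.

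Thus $\theta=\theta^*$ on the trees of $\delta$, whereas $\theta\le\theta^*$ edge by edge on the trees of any policy. Optimality of $\delta$ for $\theta^*$ implies its optimality for $\theta$. □
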